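# Invariance for Output Feedback Backup Control Barrier Functions: An Elementary Proof Under a Boundary Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter that sees only a state estimate must still protect the true state. Van Wijk et al. address this problem, under input bounds, with a moving set defined by a continuum of tightened backup constraints. Their main theorem asserts that barrier inequalities imposed on this set make it forward invariant and keep the true state safe. A planar example shows that the printed statement is missing a hypothesis. For continuously differentiable tightening terms, we prove its entire conclusion in either of two cases: the set lies in the interior of the state domain and its active constraints share an inward direction, or the inequalities hold on a neighborhood of the set. The proof averages the estimated trajectory with a straight line and applies the mean value theorem. It uses no invariance theorem, tangent cone or auxiliary differential equation. Neither hypothesis is needed when the class-$\mathcal K$ functions are locally Lipschitz and the initial estimate satisfies every constraint strictly.

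*Keywords:* Safety-Critical Control, Output Feedback, Set Invariance

## 1. Introduction

Control barrier functions (CBFs) [1] turn a safety requirement into an inequality on the input. Backup CBFs [2, 3] accommodate input bounds by imposing one such inequality at each instant of a predicted backup trajectory. Van Wijk, Molnar, Coogan, Majji, Ames and Burdick [4] extend the construction to output feedback. Their main result [4, Thm. 4] states that the resulting inequalities keep the estimate in a tightened set, and hence keep the true state safe. Its proof quotes an invariance theorem for one time-independent CBF. The tightened set, however, has infinitely many constraints, and they move with time.

Invariance proofs for such sets fall into two groups. The first imposes inequalities only on the set, descends from Nagumo's theorem [5], and needs a regularity condition at the boundary. Finitely many constraints are treated in [6, Sec. 4.2.1] and [7], and moving ones in [8]. The closest work is that of Cohen, Ong, Mestres and Ames [9, Lem. 1, Thm. 1], who treat a compact family of time-independent constraints with a common inward direction. They build a smooth inward vector field by a partition of unity, prove invariance for a perturbed differential equation, and remove the perturbation by continuous dependence of solutions.

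The second group imposes the inequalities outside the set as well, and then needs no boundary regularity [7, 10]. It is known that, with neither kind of assumption, invariance can fail even for one constraint [10, Ex. 4].

The statement of [4, Thm. 4] includes neither assumption, and we show that it fails even when each of its constraints is separately a CBF. It therefore cannot be proved word for word. We prove its full conclusion under each of the two assumptions, without using any result of [4]. For the first, we replace the partition of unity, the perturbed equation and the continuous dependence theorem by one explicit curve: a weighted average of the trajectory and an inward ray. This also handles moving constraints and discontinuous noise at no extra cost.

The idea of approximating a trajectory by strictly feasible ones is classical, both in invariance theory [6] and in state-constrained control [11, 12]. Our contribution is the short implementation. The argument for the second assumption is standard and is included for completeness.

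Section 2 recalls CBFs and proves a calculus lemma. Section 3 states the problem, and Section 4 proves the theorem. Section 5 gives the counterexample, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Control Barrier Functions

In [4], a $C^1$ function $h$ is a CBF for $\dot x=f(x)+g(x)u$, $u\in\mathcal U$, if $\sup_{u\in\mathcal U}\dot h>-\alpha(h)$ on $\{h\ge0\}$ for some class-$\mathcal K_\infty$ function $\alpha$. In particular, at each point where $h=0$, some velocity increases $h$ strictly. This is the property that we will require jointly of a family of constraints.

Below, $\alpha$ and $\alpha_{\rm b}$ are extended class-$\mathcal K_\infty$ functions. Thus they are continuous and strictly increasing on $\mathbb R$, and vanish at zero.

### 2.2. Strict Barrier Inequalities

The following is a version of the classical principle for strict differential inequalities [13]. A similar step occurs in the proof of [9, Thm. 1].

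**Lemma 1 (Strict Inequalities Prevent Exit).** *Let $\mathcal I$ be a compact metric space. Let $\eta_i(t)$ and $\dot\eta_i(t)$ be continuous in $(i,t)\in\mathcal I\times[0,\sigma]$, with all $\eta_i(0)\ge0$. Suppose that $\dot\eta_i(t)>0$ whenever $\eta_i(t)=\min_j\eta_j(t)=0$. Then all $\eta_i$ are nonnegative on $[0,\sigma]$.*

*Proof.* Otherwise, let $s$ be the infimum of the times at which some $\eta_j$ is negative. All $\eta_j(s)$ are nonnegative, so there are $t_k\downarrow s$ and indices $i_k$ with
$$\eta_{i_k}(t_k)<0\le\eta_{i_k}(s).$$
Pass to a subsequence with $i_k\to i$. Then $\eta_i(s)=0$. By the mean value theorem, $\dot\eta_{i_k}$ is negative somewhere in $(s,t_k)$. Hence $\dot\eta_i(s)\le0$, a contradiction. ∎

## 3. Problem Formulation

### 3.1. The Output Feedback System

The plant and estimator of [4] are
$$
\begin{aligned}
\dot x&=f(x)+g(x)u, & y&=z(x)+v(t),\\
\dot{\hat x}&=f(\hat x)+g(\hat x)u+r(t,\hat x,y), & u&=k(\hat x,t)\in\mathcal U .
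\end{aligned}\tag{1}
$$
The maps $f,g,r$ are $C^1$, and $z$ is locally Lipschitz. The noise $v$ is bounded. The controller $k$ is locally Lipschitz in $\hat x$, uniformly on bounded time intervals. Both $v$ and $k$ may jump at isolated times, where we take them to be right-continuous; otherwise they are continuous. As in [4], true and estimated trajectories, including the backup flows below, evolve in compact domains $\mathcal X,\widehat{\mathcal X}\subset\mathbb R^n$.

The safe set is $\mathcal C_{\rm S}=\{h\ge0\}$, and the backup set is $\mathcal C_{\rm B}=\{h_{\rm b}\ge0\}\subseteq\mathcal C_{\rm S}$. The functions $h,h_{\rm b}$ and the backup controller $k_{\rm b}$ are $C^1$.

### 3.2. Backup Flows and Tightened Constraints

Fix a horizon $T>0$ and put $f_{\rm cl}=f+gk_{\rm b}$. The estimated and true backup flows solve
$$
\partial_\tau\hat\phi=f_{\rm cl}(\hat\phi),\quad \hat\phi(0)=\hat x,
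\qquad
\partial_\tau\phi=f(\phi)+g(\phi)k_{\rm b}(\hat\phi),\quad \phi(0)=x. \tag{2}
$$
For a given estimate, $\mathcal C_{\rm I}$ is the set of $x$ such that $h(\phi(\tau))\ge0$ on $[0,T]$ and $h_{\rm b}(\phi(T))\ge0$. Taking $\tau=0$ shows that $\mathcal C_{\rm I}\subseteq\mathcal C_{\rm S}$.

Write $\hat\phi(\tau,\xi)$ for the estimated flow from $\xi$, and let $\widehat\Phi=\partial\hat\phi/\partial\xi$. Given tightening terms $\epsilon_\tau,\epsilon_{\rm b}$, define
$$
H_\tau(t,\xi)=h(\hat\phi(\tau,\xi))-\epsilon_\tau,\qquad
H_{\rm b}(t,\xi)=h_{\rm b}(\hat\phi(T,\xi))-\epsilon_{\rm b}.
$$
We index these by the compact set $\mathcal I=[0,T]\sqcup\{{\rm b}\}$. The tightened set is
$$
\widehat{\mathcal C}_{\rm I}(t)=\{\xi\in\widehat{\mathcal X}: H_i(t,\xi)\ge0\ \text{ for all } i\in\mathcal I\}.
$$
An index $i$ is *active* at $(t,\xi)$ if $H_i(t,\xi)=0$.

The tightening terms may depend on $t$ and $\xi$. They are differentiated in [4] without a stated smoothness class. We take them to be $C^1$ in $(t,\xi)$, with values and derivatives jointly continuous in $(\tau,t,\xi)$. Then $H_i$, $\partial_tH_i$ and $\nabla H_i$ are continuous in $(i,t,\xi)$. Their size is prescribed by the design rule of [4].

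**Assumption 1 (Tightening Terms).** *Along (1), the flows (2) started at $(x(t),\hat x(t))$ satisfy $\|\phi(\tau)-\hat\phi(\tau)\|\le\hat\delta(\tau,t)$ for $\tau\in[0,T]$, and*
$$
\begin{aligned}
\epsilon_\tau&\ge h(\hat\phi(\tau))-h(\hat\phi(\tau)+d) &&\text{whenever }\|d\|\le\hat\delta(\tau,t),\\
\epsilon_{\rm b}&\ge h_{\rm b}(\hat\phi(T))-h_{\rm b}(\hat\phi(T)+d) &&\text{whenever }\|d\|\le\hat\delta(T,t).
\end{aligned}\tag{3}
$$

### 3.3. Safety Conditions

The conditions of [4, Thm. 4] at a point $(t,\xi)$ are that, for all $\tau\in[0,T]$,
$$
\begin{aligned}
\nabla h(\hat\phi(\tau,\xi))\,\widehat\Phi(\tau,\xi)\,(f+gk)&\ge-\alpha(H_\tau)+\dot\epsilon_\tau+\hat\rho,\\
\nabla h_{\rm b}(\hat\phi(T,\xi))\,\widehat\Phi(T,\xi)\,(f+gk)&\ge-\alpha_{\rm b}(H_{\rm b})+\dot\epsilon_{\rm b}+\hat\rho_{\rm b},\\
\hat\rho&\ge-\nabla h(\hat\phi(\tau,\xi))\,\widehat\Phi(\tau,\xi)\,r,\\
\hat\rho_{\rm b}&\ge-\nabla h_{\rm b}(\hat\phi(T,\xi))\,\widehat\Phi(T,\xi)\,r .
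\end{aligned}\tag{4}
$$
Here $f,g,k,r$ are evaluated at $\xi$, $t$ and the current measurement. Dots denote total derivatives along the estimator.

Fix a solution of (1), so that $y(t)$ is a given function of time. The estimate then solves $\dot{\hat x}=F(t,\hat x)$, where
$$F(t,\xi)=f(\xi)+g(\xi)k(\xi,t)+r(t,\xi,y(t)).$$
Denote the rate of change of $H_i$ at velocity $w\in\mathbb R^n$ by
$$D_i(t,\xi;w)=\partial_tH_i(t,\xi)+\nabla H_i(t,\xi)\,w .$$
Eliminating $\hat\rho$ and $\hat\rho_{\rm b}$ from (4), and writing $\alpha_\tau=\alpha$, gives
$$
D_i\big(t,\xi;F(t,\xi)\big)\ge-\alpha_i\big(H_i(t,\xi)\big)\qquad\text{for all } i\in\mathcal I. \tag{5}
$$

**Problem Statement.** *Determine when imposing (4) on $\widehat{\mathcal C}_{\rm I}(t)$ keeps the estimate in $\widehat{\mathcal C}_{\rm I}(t)$ and the true state in $\mathcal C_{\rm I}$.*

## 4. Output Feedback Safety

### 4.1. Forward Invariance

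**Theorem 1 (Invariance and Safety).** *In the setting of Section 3, let Assumption 1 hold, and let $k$ satisfy (4) for all $t\ge0$ and $\xi\in\widehat{\mathcal C}_{\rm I}(t)$. Suppose that one of the following holds.*

*(a) For every $t\ge 0$, each $\xi\in\widehat{\mathcal C}_{\rm I}(t)$ is interior to $\widehat{\mathcal X}$ and admits a vector $w\in\mathbb R^n$ with $D_i(t,\xi;w)>0$ for all active $i$.*

*(b) Conditions (4) hold on a neighborhood of $\{(t,\xi):\xi\in\widehat{\mathcal C}_{\rm I}(t)\}$ in $\mathbb R_{\ge0}\times\widehat{\mathcal X}$.*

*Then $\hat x(t_0)\in\widehat{\mathcal C}_{\rm I}(t_0)$ implies $\hat x(t)\in\widehat{\mathcal C}_{\rm I}(t)$ and $x(t)\in\mathcal C_{\rm I}\subseteq\mathcal C_{\rm S}$ for all $t\ge t_0$.*

*Proof.* Suppose that the estimate leaves the set. Shift time so that the infimum of the times after $t_0$ at which it is outside equals $0$. By continuity, $p=\hat x(0)$ belongs to $\widehat{\mathcal C}_{\rm I}(0)$. We reach a contradiction by showing that $\hat x(t)\in\widehat{\mathcal C}_{\rm I}(t)$ on some interval $[0,\sigma]$, $\sigma>0$. We take $\sigma$ smaller than the next jump time, so that $\hat x$ is $C^1$ on this interval.

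*Case (a).* Choose $w$ for the point $(0,p)$. There are $c,\sigma>0$ and a closed ball $\mathcal B\subseteq\widehat{\mathcal X}$ about $p$ such that, on $[0,\sigma]\times\mathcal B$,
$$H_i(t,\xi)=0\quad\Longrightarrow\quad D_i(t,\xi;w)\ge c. \tag{6}$$
Indeed, otherwise compactness of $\mathcal I$ would give, in the limit, an index active at $(0,p)$ with $D_i(0,p;w)\le0$.

On $[0,\sigma]\times\mathcal B$, let $M$ bound all $\|\nabla H_i\|$, and let $L$ be a Lipschitz constant of $F$ in $\xi$. The ray $q(t)=p+tw$ starts at $\hat x(0)$. We can therefore shrink $\sigma$ so that $q$ and $\hat x$ stay in $\mathcal B$ and $ML\|q-\hat x\|<c$. For $\lambda\in(0,1)$, put
$$\zeta(t)=(1-\lambda)\hat x(t)+\lambda q(t)\in\mathcal B,\qquad \eta_i(t)=H_i(t,\zeta(t)).$$

Suppose that $\eta_i(t)=\min_j\eta_j(t)=0$. Then $\zeta(t)\in\widehat{\mathcal C}_{\rm I}(t)$, so (5) gives $D_i(t,\zeta;F(t,\zeta))\ge0$. Consequently,
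$$D_i(t,\zeta;F(t,\hat x))\ge-ML\|\zeta-\hat x\|=-\lambda ML\|q-\hat x\|.$$
Since $D_i$ is affine in the velocity, (6) yields
$$
\begin{aligned}
\dot\eta_i&=(1-\lambda)D_i(t,\zeta;F(t,\hat x))+\lambda D_i(t,\zeta;w)\\
&\ge\lambda\big(c-ML\|q-\hat x\|\big)>0 .
\end{aligned}
$$
By Lemma 1, all $\eta_i$ are nonnegative on $[0,\sigma]$. This interval does not depend on $\lambda$. Letting $\lambda\to0$ gives $H_i(t,\hat x(t))\ge0$ on it.

*Case (b).* Take $\sigma$ so small that $(t,\hat x(t))$ stays in the given neighborhood. If $\eta(t)=H_i(t,\hat x(t))$ had a negative minimum on $[0,\sigma]$, it would occur at some $s>0$ with $\dot\eta(s)\le0$. But (5) gives $\dot\eta(s)\ge-\alpha_i(\eta(s))>0$.

*The true state.* We now know that $\hat x(t)\in\widehat{\mathcal C}_{\rm I}(t)$ for all $t\ge t_0$. Taking $d=\phi-\hat\phi$ in (3) gives
$$h(\phi(\tau))\ge H_\tau(t,\hat x(t))\ge0,\qquad h_{\rm b}(\phi(T))\ge H_{\rm b}(t,\hat x(t))\ge0 .$$
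Thus $x(t)\in\mathcal C_{\rm I}$. ∎

The last step is the observation of [4, Lem. 3].

**Remark 1 (Meaning of the Inward Direction).** The vector $w$ in (a) exists if the constraints are jointly a CBF, in the sense that one input makes all the active rates $D_i$ positive. This is the hypothesis of the theorem quoted in [4], applied to the whole family. Condition (a) asks for less, because $w$ need not be an attainable velocity. The vector also exists under [9, Assumption 1], which provides $w_0$ with $\nabla H_i\,w_0>0$ for all active $i$. Since the active set is compact, a large multiple of $w_0$ serves as $w$.

**Remark 2 (Closed-loop Method).** Only the last step of the proof involves $\phi$, and it uses only Assumption 1 and $\phi(0)=x$. The theorem therefore also holds when $\phi$ is the closed-loop true flow of [4, Sec. 5], with $\mathcal C_{\rm I}$ replaced by the corresponding set $\mathcal C_{\rm E}(t)$.

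### 4.2. Checking or Omitting the Boundary Hypothesis

The backup controller often supplies the inward direction. The next proof uses the flow identity familiar from feasibility arguments for backup CBFs [2, 3]. The setting with perfect state information is also discussed in [9].

**Proposition 1 (The Backup Direction).** *Let $\epsilon_\tau=\epsilon(\tau,t)$ and $\epsilon_{\rm b}(t)$ be $C^1$ and independent of the estimate, and let $\widehat{\mathcal C}_{\rm I}(t)$ lie in the interior of $\widehat{\mathcal X}$. Suppose that, for all $\tau\in[0,T]$, $t\ge0$ and $p\in\widehat{\mathcal X}$:*

*(i) $\partial_\tau\epsilon>\partial_t\epsilon$;*

*(ii) $h_{\rm b}(p)\ge\epsilon_{\rm b}(t)$ implies $h(p)>\epsilon(T,t)$;*

*(iii) $h_{\rm b}(p)=\epsilon_{\rm b}(t)$ implies $\nabla h_{\rm b}(p)f_{\rm cl}(p)>\dot\epsilon_{\rm b}(t)$.*

*Then (a) holds with $w=f_{\rm cl}(\xi)$.*

*Proof.* Differentiating $\hat\phi(\tau,\hat\phi(s,\xi))=\hat\phi(\tau+s,\xi)$ at $s=0$ gives $\widehat\Phi(\tau,\xi)w=f_{\rm cl}(\hat\phi(\tau,\xi))$. Let $\xi\in\widehat{\mathcal C}_{\rm I}(t)$. If ${\rm b}$ is active, then $D_{\rm b}>0$ by (iii). By (ii), $T$ is not active. If $\tau<T$ is active, then the nonnegative function $s\mapsto H_s(t,\xi)$ vanishes at $\tau$, so $\partial_\tau H_\tau\ge0$. By (i),
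$$D_\tau(t,\xi;w)=\partial_\tau H_\tau+\partial_\tau\epsilon-\partial_t\epsilon>0. \qquad ∎$$

For example, [4] proposes $\epsilon=\mathcal L_h\delta_x(t)e^{\ell\tau}$, where $\delta_x$ bounds the estimation error and $\mathcal L_h,\ell$ come from Lipschitz constants. If $\mathcal L_h,\ell>0$ and $\delta_x$ is positive, $C^1$ and nonincreasing, then (i) holds. Conditions (ii) and (iii) concern only the tightened backup set.

The boundary hypothesis can also be dropped when the estimate never reaches the boundary. This follows from the usual interior estimate for barrier functions; compare [1].

**Proposition 2 (Strictly Feasible Initial Estimates).** *Assume the hypotheses of Theorem 1 without (a) or (b). If $\alpha,\alpha_{\rm b}$ are locally Lipschitz and $H_i(0,\hat x(0))>0$ for all $i$, then $\hat x(t)\in\widehat{\mathcal C}_{\rm I}(t)$ and $x(t)\in\mathcal C_{\rm I}$ for all $t\ge0$.*

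*Proof.* Put $\eta_i(t)=H_i(t,\hat x(t))$, and suppose that $\min_i\eta_i$ first vanishes at $t_1$. On $[0,t_1]$ the $\eta_i$ are nonnegative and uniformly bounded. Hence (5) gives $\dot\eta_i\ge-a\eta_i$ for some constant $a$. It follows that $\eta_i(t_1)\ge e^{-at_1}\eta_i(0)>0$ for every $i$, a contradiction. The last step of the proof of Theorem 1 now applies. ∎

## 5. A Counterexample

The statement of [4, Thm. 4] is Theorem 1 without (a) or (b). The following example meets the standing assumptions of [4] and violates both conclusions.

**Case Study 1 (Planar Integrator).** Take $\dot x=u$ in $\mathbb R^2$, with $\mathcal U=[-3,3]^2$, $y=x+v$ and $r=0$. Let $\mathcal X$ and $\widehat{\mathcal X}$ be the discs of radii $3$ and $2$ about the origin. The estimation error is constant, and we bound it by $0.1$. Choose
$$h=1-x_1,\qquad h_{\rm b}=1-\|x\|^2,\qquad k_{\rm b}(x)=-x,\qquad T=\ln2 .$$
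The unit disc $\mathcal C_{\rm B}$ lies in $\mathcal C_{\rm S}$. It is invariant for $\dot x=-x+d$ whenever $\|d\|\le0.1$, as the robustness assumption of [4] requires.

Here $\hat\phi=e^{-\tau}\hat x$ and $\phi-\hat\phi=x-\hat x$, so we may take $\hat\delta=0.1$. The right sides of (3) are at most $0.1$ and $0.21$. Thus $\epsilon_\tau=3/2$ and $\epsilon_{\rm b}=3/4$ are admissible, and they give
$$H_\tau=-e^{-\tau}\xi_1-\tfrac12,\qquad H_{\rm b}=\tfrac14\big(1-\|\xi\|^2\big).$$
Each of these functions is a CBF with nonzero gradient on its zero set. The constraints $H_\tau\ge0$ together say that $\xi_1\le-1$, and $H_{\rm b}\ge0$ says that $\|\xi\|\le1$. Hence $\widehat{\mathcal C}_{\rm I}(t)=\{(-1,0)\}$.

Consider the linear controller $k(\xi)=(\xi_2,-\xi_1)$, which takes values in $\mathcal U$. At $(-1,0)$ it equals $(0,1)$, which is orthogonal to every $\nabla H_i$. So (4) holds on $\widehat{\mathcal C}_{\rm I}(t)$ with $\hat\rho=\hat\rho_{\rm b}=0$, for any $\alpha$ and $\alpha_{\rm b}$. Nevertheless, from $\hat x(0)=(-1,0)$ and $x(0)=(-0.9,0)$ we obtain
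$$\hat x(t)=(-\cos t,\ \sin t),\qquad x(t)=\hat x(t)+(0.1,0).$$
The estimate leaves $\widehat{\mathcal C}_{\rm I}(t)$ immediately, and $h(x(\pi))=-0.1$, so the true state becomes unsafe.

The failure arises because the active gradients $\nabla H_T$ and $\nabla H_{\rm b}$ point in opposite directions. It exposes a degenerate case that the statement must exclude, and does not affect designs covered by Section 4.

## 6. Conclusion

The invariance theorem for output feedback backup CBFs needs a hypothesis beyond those printed in [4]. With $C^1$ tightening terms, its whole conclusion holds if the tightened set is interior to the domain and has a common inward direction at each point, or if the barrier inequalities hold on a neighborhood of it. In the first case, averaging the trajectory with a ray reduces the proof to one inequality and the mean value theorem. The separate results of [4] on the existence of a safe fallback controller were neither used nor reexamined here.

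## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[2] T. Gurriet, M. Mote, A. Singletary, P. Nilsson, E. Feron, and A. D. Ames, "A scalable safety critical control framework for nonlinear systems," *IEEE Access*, vol. 8, 2020.

[3] Y. Chen, M. Jankovic, M. Santillo, and A. D. Ames, "Backup control barrier functions: Formulation and comparative study," in *Proc. IEEE Conf. Decision and Control*, 2021.

[4] D. E. J. van Wijk, T. G. Molnar, S. Coogan, M. Majji, A. D. Ames, and J. W. Burdick, "Output feedback backup control barrier functions: Safety guarantees under input bounds and state estimation error," arXiv:2604.19893, 2026.

[5] M. Nagumo, "Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen," *Proc. Phys.-Math. Soc. Japan*, vol. 24, pp. 551–559, 1942.

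[6] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*, 2nd ed. Birkhäuser, 2015.

[7] M. Maghenem and R. G. Sanfelice, "Sufficient conditions for forward invariance and contractivity in hybrid inclusions using barrier functions," arXiv:1908.03980, 2019.

[8] S. B. Alaoui, E. J. Wafo Wembe, and A. Saoud, "Algebraic characterization of time-varying set invariance," arXiv:2611.03346, 2026.

[9] M. H. Cohen, P. Ong, P. Mestres, and A. D. Ames, "Safety filtering with an infinite number of constraints," arXiv:2604.15477, 2026.

[10] R. Konda, A. D. Ames, and S. Coogan, "Characterizing safety: Minimal control barrier functions from scalar comparison systems," arXiv:1908.09323, 2019.

[11] H. M. Soner, "Optimal control with state-space constraint I," *SIAM J. Control Optim.*, vol. 24, 1986.

[12] H. Frankowska and F. Rampazzo, "Filippov's and Filippov–Ważewski's theorems on closed domains," *J. Differential Equations*, vol. 161, 2000.

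[13] W. Walter, *Differential and Integral Inequalities*. Springer, 1970.
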